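\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\BFz}{\mathbf{z}}
\newcommand{\BFzero}{\mathbf{0}}
\newcommand{\BFa}{\mathbf{a}}
\newcommand{\BFx}{\mathbf{x}}
\newcommand{\BFy}{\mathbf{y}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{An Elementary Construction of 0-Optimal Strategies\\ in Percolation Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Percolation Markov Decision Process (PMDP), a player steers a token on $\bbZ^d$ with finitely many actions and collects bounded i.i.d.\ payoffs that are known in advance. Gonz\'alez Garc\'ia and Vigeral proved that a single strategy attains the limit value almost surely, and that this value is a constant unless the token cannot move. We give a short, self-contained proof of their theorem, including the existence of the limit value. The player fixes beforehand how many times each action is used in each round, and consults the payoffs only to order these actions. One argument covers oriented and controllable PMDPs, and no exponential concentration estimate is needed. It suffices that the payoffs be bounded and i.i.d.\ across states: the payoffs of different actions at one state may be dependent.
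\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\emph{Percolation Markov decision processes} (PMDPs), studied by Gonz\'alez Garc\'ia and Vigeral \cite{GV}, are the one-player case of the \emph{percolation games} of Garnier and Ziliotto \cite{GZ}. A token moves on $\bbZ^d$ by steps taken from a finite set $I$. Each possible move carries a bounded random payoff, and the decision maker sees all these payoffs before playing. Write $v_n(\BFz)$ for the largest average payoff that can be collected in $n$ stages from $\BFz$. The main result of \cite[Theorem 2.11]{GV} states that, for i.i.d.\ payoffs, there is a \emph{$0$-optimal strategy}: one infinite play whose average payoff converges almost surely to the \emph{limit value} $\lim_n v_n(\BFz)$. Hence the PMDP has a \emph{uniform value}, which is a constant when $I\neq\{\BFzero\}$.

The strategy of \cite{GV} plays optimally for $k$ stages during its $k$-th block. The state where a block starts then depends on the payoffs, so the proof requires $v_k$ to converge uniformly over all the states where it might start \cite[Lemma 3.3]{GV}. This is obtained from exponential tail bounds, with a different argument in each of two regimes. For \emph{oriented} PMDPs ($\BFzero\notin\operatorname{conv}(I)$), both the limit value and the tail bound are imported from the main theorem of \cite{GZ}, which rests on Azuma's inequality and on subadditivity with an error term. For \emph{controllable} PMDPs ($\BFzero\in\operatorname{conv}(I)$ and $I\ne\{\BFzero\}$), one first computes the limit value and then estimates the time needed to reach a cycle with high payoffs.

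In this paper, we remove the need for uniform convergence by making the starting states deterministic. The decision maker commits to a \emph{budget}, which says how many times each action will be played, and uses the payoffs only to choose the best order. Since addition is commutative, the final position does not depend on this order. For $I\neq\{\BFzero\}$, let $v^*$ be the supremum of the expected payoff per stage over the budgets that displace the token. The proof consists of two inequalities.
\begin{itemize}
\item $\limsup_n v_n\le v^*$. A long play can be slightly extended so that it spends a multiple of one of finitely many budgets. For the multiples of one budget, a greedy covering of $\bbN$ by intervals gives the bound.
\item One strategy guarantees $v^*$. In block $k$, it spends $k^2$ times the best budget of length at most $\sqrt k$. Distant rounds are independent, so the variances of the block averages are summable.
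\end{itemize}
Together they give the limit value and the $0$-optimal strategy at once (Theorem~\ref{thm:main}). The two regimes are never distinguished, and the only facts used without proof come from basic measure theory. Moreover, the bounded payoffs need only be i.i.d.\ across states, which is the setting of a question in \cite[Section 7, Point 2]{GV}.

The ingredients have well-known sources. Concatenating optimal paths through fixed points goes back to Hammersley and Welsh \cite{HW}. Rounding to finitely many directions is a usual step in shape theorems; the closest version is that of Rassoul-Agha and Sepp\"al\"ainen \cite[Lemma 2.9]{RS}, who also round the number of steps of each type (see also \cite[Section 6]{GV}). The covering is taken from the proofs of Kingman's theorem \cite{Kingman} by Katznelson and Weiss \cite{KW} and by Steele \cite{Steele}. The final averaging over blocks is as in \cite{GV}. The convergence of $v_n$ alone is also known in last-passage percolation \cite[Theorem 2.4]{GRS}. Our contribution is to combine these ideas into a direct proof of $0$-optimality.

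\subsubsection*{Outline of the paper}
Section~\ref{sec:model} recalls the model, defines budgets and states the theorem. Section~\ref{sec:proof} contains the proof. Section~\ref{sec:lpp} relates the result to last-passage percolation, and Section~\ref{sec:perspectives} describes the limits of the method.

\subsubsection*{Notation}
We write $\bbN=\{0,1,2,\dots\}$. The origin of $\bbZ^d$ is $\BFzero$, the Euclidean norm is $\|\cdot\|$, and $\#A$ is the cardinality of a finite set $A$. An interval $[i,j)$ is an interval of integers. Vectors in $\bbN^I$ are compared coordinatewise.

\section{Model and main result}\label{sec:model}

\subsection{The model}

Let $I\subset\bbZ^d$ be a finite non-empty set of actions. Let $g(\BFz,\BFa)$, for $\BFz\in\bbZ^d$ and $\BFa\in I$, be uniformly bounded real random variables on a probability space $(\Omega,\mathcal F,\Pbb)$. We assume that the payoffs are \emph{i.i.d.\ across states}, meaning that the vectors $(g(\BFz,\BFa))_{\BFa\in I}$, $\BFz\in\bbZ^d$, are i.i.d. This includes the model of \cite{GV}, where all the variables $g(\BFz,\BFa)$ are i.i.d. In particular, the payoff field is \emph{stationary}: its law is invariant under translations.

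A \emph{strategy} is a sequence $\sigma=(\sigma_m)_{m\ge1}$ of maps $\sigma_m\colon\Omega\times\bbZ^d\to I$, each measurable in $\omega$ for the $\sigma$-algebra generated by the payoffs. Let $\Sigma$ be the set of strategies. In the PMDP $\Gamma(\BFz)$ with initial state $\BFz$, the strategy $\sigma$ produces the play $\BFz_1=\BFz$, $\BFa_m=\sigma_m(\omega,\BFz)$, $\BFz_{m+1}=\BFz_m+\BFa_m$. The $n$-stage payoff and value are the random variables
\[
\gamma_n(\BFz,\sigma):=\frac1n\sum_{m=1}^n g(\BFz_m,\BFa_m),
\qquad
v_n(\BFz):=\max_{\sigma\in\Sigma}\gamma_n(\BFz,\sigma).
\]
For each $\omega$, the latter is simply a maximum over all sequences of $n$ actions.

\subsection{Budgets}

\begin{definition}[Budget]
A \emph{budget} is a vector $q\in\bbN^I$. Its \emph{length} and its \emph{displacement} are
\[
|q|:=\sum_{\BFa\in I}q_{\BFa},\qquad \bar q:=\sum_{\BFa\in I}q_{\BFa}\,\BFa\in\bbZ^d .
\]
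A sequence of $|q|$ actions \emph{spends} $q$ if it contains each action $\BFa$ exactly $q_{\BFa}$ times. We denote by $G(\BFz,q)$ the largest total payoff of such a sequence played from $\BFz$.
\end{definition}

Every sequence that spends $q$ takes the token from $\BFz$ to $\BFz+\bar q$. Spending $q$ and then $q'$ is one way to spend $q+q'$, so
\begin{equation}\label{eq:super}
G(\BFz,q+q')\ge G(\BFz,q)+G(\BFz+\bar q,q').
\end{equation}
Every sequence of actions spends some budget, so
\begin{equation}\label{eq:value}
n\,v_n(\BFz)=\max_{|q|=n}G(\BFz,q).
\end{equation}
By stationarity, the law of $G(\BFz,q)$ does not depend on $\BFz$. When $I\ne\{\BFzero\}$, define
\begin{equation}\label{eq:vstar}
Q:=\{q\in\bbN^I:\bar q\ne\BFzero\},\qquad
Q_r:=\{q\in Q:|q|\le r\},\qquad
v^*:=\sup_{q\in Q}\frac{\E\, G(\BFzero,q)}{|q|}.
\end{equation}
The set $Q_r$ is finite and non-empty for every real $r\ge1$.

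Requiring a non-zero displacement does not prevent the decision maker from exploiting cycles.

\begin{example}[Controllable]
Take $d=1$, $I=\{0,1\}$ and independent $\mathrm{Unif}(0,1)$ payoffs. Let $q$ consist of $r\geq1$ copies of the action $1$ and $r^2$ copies of the action $0$. The token visits $r+1$ states, and it can spend all its zeros at the state with the best loop. That loop has expected payoff $(r+1)/(r+2)$. Thus $\E\,G(0,q)/|q|\ge r/(r+2)$, and $v^*=1$.
\end{example}

\subsection{Main result}

\begin{definition}[Limit value and uniform value]
The \emph{limit value} $v_\infty(\BFz)$ is the almost sure limit of $v_n(\BFz)$, when it exists. It is a \emph{uniform value} if, for each $\varepsilon>0$, some $\sigma\in\Sigma$ almost surely satisfies $\gamma_n(\BFz,\sigma)\ge v_\infty(\BFz)-\varepsilon$ for all large $n$.
\end{definition}

As in \cite{GV}, how large $n$ must be depends on $\omega$. This is unavoidable: with $\mathrm{Bernoulli}(1/2)$ payoffs, $\Pbb(v_n(\BFz)=0)>0$ for every $n$. The following statement contains \cite[Theorem 2.11]{GV}.

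\begin{theorem}\label{thm:main}
Consider a PMDP with a finite action set $I$ and uniformly bounded payoffs that are i.i.d.\ across states. The limit value exists at every initial state, and there is a strategy $\sigma\in\Sigma$ such that, almost surely,
\[
\lim_{n\to\infty}\gamma_n(\BFz,\sigma)=v_\infty(\BFz)\qquad\text{for all }\BFz\in\bbZ^d .
\]
In particular, every $\Gamma(\BFz)$ has a uniform value. If $I=\{\BFzero\}$, this value is $g(\BFz,\BFzero)$. Otherwise it is the constant $v^*$ of \eqref{eq:vstar}, which depends neither on $\omega$ nor on $\BFz$.
\end{theorem}

\section{Proof of the main result}\label{sec:proof}

If $I=\{\BFzero\}$, every stage pays $g(\BFz,\BFzero)$ and the theorem is immediate. From now on $I\ne\{\BFzero\}$. An increasing affine change of the payoffs acts in the same way on $\gamma_n$, $v_n$ and $v^*$, so we may assume that $0\le g\le1$. Then $0\le G(\BFz,q)\le|q|$, and \eqref{eq:super} shows that $G(\BFz,q)$ is non-decreasing in $q$.

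\subsection{An upper bound on the values}

We begin with the standard zero--one law for i.i.d.\ fields, whose proof we recall. If $F$ is a measurable function of the payoff field, $F(\BFz)$ denotes this function evaluated at the translated field $(g(\BFz+\BFy,\BFa))_{\BFy,\BFa}$.

\begin{lemma}\label{lem:01}
If $F$ takes values in $[0,1]$ and $F(\BFx)=F(\BFzero)$ almost surely for some $\BFx\ne\BFzero$, then $F(\BFzero)$ is almost surely constant.
\end{lemma}

\begin{proof}
By stationarity, $F(j\BFx)=F(\BFzero)$ almost surely for all $j\in\bbN$. Given $\varepsilon>0$, choose a $[0,1]$-valued function $H$ of finitely many payoffs with $\E|F(\BFzero)-H(\BFzero)|\le\varepsilon$. For large $j$, the variables $H(\BFzero)$ and $H(j\BFx)$ are independent, so
\[
\E[F(\BFzero)^2]=\E[F(\BFzero)F(j\BFx)]\le(\E H(\BFzero))^2+2\varepsilon\le(\E F(\BFzero))^2+4\varepsilon .
\]
Hence $F(\BFzero)$ has variance zero.
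\end{proof}

Next we bound the payoff along the multiples of one budget. This is a special case of Kingman's theorem, which we prove directly by the covering argument of \cite{KW,Steele}.

\begin{lemma}\label{lem:line}
For every $q\in Q$, almost surely, $\displaystyle\limsup_{t\to\infty}\frac{G(\BFzero,tq)}{t|q|}\le v^*$.
\end{lemma}

\begin{proof}
Let $F(\BFz):=\limsup_t G(\BFz,tq)/(t|q|)$. By \eqref{eq:super}, $G(\BFzero,(t+1)q)\ge G(\bar q,tq)$, so $F(\BFzero)\ge F(\bar q)$. The two sides have the same expectation, hence they are almost surely equal. By Lemma~\ref{lem:01}, $F(\BFzero)$ is almost surely a constant $f$. As $v^*\ge0$, it suffices to show that $c\le v^*$ whenever $0<c<f$.

Fix integers $L,N\ge1$. Call $j\in\bbN$ \emph{good} if
\[
G(j\bar q,tq)\ge c\,t|q|\quad\text{for some }t\in\{1,\dots,L\}.
\]
The probability $p_L$ of this event does not depend on $j$. Since $c<f$, we have $p_L\to1$ as $L\to\infty$.

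Starting from $0$, cut $\bbN$ into consecutive intervals $[j,j+t)$ as follows. If the left end $j$ is good, take the least $t$ as above; otherwise take $t=1$. Stop as soon as $[0,N)$ is covered, so that all the intervals lie in $[0,N+L)$. Each of them satisfies
\[
G(j\bar q,tq)\ge c|q|\cdot\#\{\text{good integers in }[j,j+t)\},
\]
because this number is at most $t$ in the first case and is zero in the second. Summing over the intervals, and using \eqref{eq:super} and monotonicity, we get
\[
G(\BFzero,(N+L)q)\ge c|q|\cdot\#\{\text{good integers in }[0,N)\}.
\]
Since $(N+L)q\in Q$, taking expectations gives $(N+L)v^*\ge cNp_L$. Let $N\to\infty$ and then $L\to\infty$.
\end{proof}

To pass to arbitrary plays, we round their budgets up.

\begin{proposition}\label{prop:upper}
For every $\BFz\in\bbZ^d$, almost surely, $\limsup_{n}v_n(\BFz)\le v^*$.
\end{proposition}

\begin{proof}
By stationarity we may take $\BFz=\BFzero$. Fix an integer $s\ge1$, and put $r:=s+\#I$ and $t_n:=\lceil n/s\rceil$. Given a budget $u$ of length $n$, set $q_{\BFa}:=\lceil u_{\BFa}/t_n\rceil$. Then $u\le t_nq$ and $|q|<n/t_n+\#I\le r$. If $\bar q=\BFzero$, add to $q$ one copy of a non-zero action. In all cases we obtain $q\in Q_r$ with $u\le t_nq$. By \eqref{eq:value} and monotonicity,
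\[
v_n(\BFzero)\le\frac{r\,t_n}{n}\,\max_{q\in Q_r}\frac{G(\BFzero,t_nq)}{t_n|q|}.
\]
The set $Q_r$ is finite and $t_n/n\to1/s$. Lemma~\ref{lem:line} therefore gives $\limsup_n v_n(\BFzero)\le(1+\#I/s)\,v^*$ almost surely. Let $s\to\infty$.
\end{proof}

\subsection{Existence of the limit value and of a 0-optimal strategy}

It remains to find one strategy that guarantees $v^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $k\ge1$, fix a budget $q_k$ that maximizes $\E\,G(\BFzero,q)/|q|$ over $Q_{\sqrt k}$. The strategy $\sigma$ proceeds in blocks $k=1,2,\dots$, and block $k$ consists of $k^2$ rounds. In each of these rounds, $\sigma$ spends $q_k$ in an order that is optimal from the current state. Ties are broken lexicographically, so each action is a Borel function of finitely many payoffs, and $\sigma\in\Sigma$.

Fix the initial state $\BFz$. Block $k$ starts at the \emph{deterministic} state $\BFy_k:=\BFz+\sum_{i<k}i^2\bar q_i$, and its average payoff per stage is
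\[
X_k:=\frac1{k^2}\sum_{j=0}^{k^2-1}\frac{G(\BFy_k+j\bar q_k,q_k)}{|q_k|}.
\]
Hence $\E X_k=\E\,G(\BFzero,q_k)/|q_k|$, which increases to $v^*$.

Let $R:=\max_{\BFa\in I}\|\BFa\|\ge1$. The $j$-th term of the sum lies in $[0,1]$, and it depends only on the payoffs at states at distance less than $R\sqrt k$ from $\BFy_k+j\bar q_k$. Since $\|\bar q_k\|\ge1$, two terms whose indices differ by at least $2R\sqrt k$ are independent. Each term is thus correlated with at most $4R\sqrt k+1\le5R\sqrt k$ terms, itself included, and
\[
\operatorname{Var}(X_k)\le\frac{k^2\cdot5R\sqrt k}{k^4}=\frac{5R}{k^{3/2}}.
\]
The series $\sum_k(X_k-\E X_k)^2$ has finite expectation, so its terms tend to zero almost surely. Therefore $X_k\to v^*$ almost surely.

Block $k$ ends at stage $T_k:=\sum_{i\le k}i^2|q_i|$, and by Ces\`aro's lemma
\[
\gamma_{T_k}(\BFz,\sigma)=\frac1{T_k}\sum_{i\le k}i^2|q_i|\,X_i\longrightarrow v^*\qquad\text{almost surely}.
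\]
Since $T_k\ge k^3/3$ and $T_{k+1}-T_k\le(k+1)^{5/2}$, we have $T_k/T_{k+1}\to1$. As the payoffs are non-negative, for $T_k\le n<T_{k+1}$,
\[
\frac{T_k}{T_{k+1}}\,\gamma_{T_k}(\BFz,\sigma)\le\gamma_n(\BFz,\sigma)\le v_n(\BFz).
\]
Almost surely, the left side tends to $v^*$, and the right side has limit superior at most $v^*$ by Proposition~\ref{prop:upper}. So $\gamma_n(\BFz,\sigma)$ and $v_n(\BFz)$ both converge to $v^*$. Since $\bbZ^d$ is countable, this holds almost surely for all $\BFz$ at once. The same $\sigma$ serves for every $\varepsilon$ in the definition of the uniform value.
\end{proof}

\begin{remark}
The value of controllable PMDPs, found in \cite[Theorem 2.9]{GV}, can now be read off. Suppose that all the $g(\BFz,\BFa)$ are i.i.d.\ with essential supremum $M$, that $I\neq\{\BFzero\}$, and that $\BFzero\in\operatorname{conv}(I)$. Writing $\BFzero$ as a rational convex combination of actions gives a non-zero budget $q$ with $\bar q=\BFzero$. Repeating it forever shows that $v^*\ge G(\BFzero,q)/|q|$ almost surely. For every $\varepsilon>0$, the right side exceeds $M-\varepsilon$ with positive probability. As $v^*\le M$ is a constant, $v^*=M$.
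\end{remark}

\begin{remark}
Independence was used twice, in Lemma~\ref{lem:01} and in the variance bound, and only between distant sets of states. The proof therefore applies to every bounded stationary payoff field with a finite range of dependence, with another constant in place of $5R$. This includes the model with i.i.d.\ payoffs on the vertices \cite[Definition 2.2]{GV}.
\end{remark}

\section{Connection with last-passage percolation}\label{sec:lpp}

The quantity $nv_n(\BFzero)$ is the point-to-level last-passage time with step set $I$. For $I\neq\{\BFzero\}$ and bounded weights in an environment that is ergodic under the shifts by $I$, Georgiou, Rassoul-Agha and Sepp\"al\"ainen \cite[Theorem 2.4]{GRS} deduce from \cite{RS} that $v_n(\BFzero)$ converges almost surely to a constant. They also identify this constant as the supremum of the point-to-point limits over rational velocities. Thus the existence of the limit value for payoffs that are i.i.d.\ across states already follows from their work, and the identity $v_\infty=v^*$ is a variant of their formula.

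That theorem allows the optimal path to change with the horizon, whereas a $0$-optimal strategy must follow a single infinite path. Infinite geodesics for general step sets are constructed in \cite{GJR} by means of generalized Busemann functions. The play built above need not be a geodesic. None of these results is used in Section~\ref{sec:proof}.

\section{Perspectives}\label{sec:perspectives}

The concentration method gives information beyond Theorem~\ref{thm:main} that our proof does not recover.
\begin{enumerate}
\item For oriented PMDPs, it provides a rate of convergence of $v_n$ \cite{GZ}. We obtain no rate. It would be interesting to know how fast the maximum of $\E\,G(\BFzero,q)/|q|$ over $Q_r$ approaches $v^*$.
\item The strategy of \cite{GV} can be played without knowing the law of the payoffs. Ours uses this law to select the budgets $q_k$.
\item As indicated in \cite[Remark 3.4]{GV}, the concentration method extends to oriented two-player games. Budgets rely on one player controlling the displacement, so our argument does not apply when an opponent also moves the token.
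\end{enumerate}

\begin{thebibliography}{9}

\bibitem{GZ}
G.~Garnier and B.~Ziliotto.
Percolation games.
\emph{Mathematics of Operations Research}, 48(4):2156--2166, 2023. arXiv:2110.12227.

\bibitem{GRS}
N.~Georgiou, F.~Rassoul-Agha, and T.~Sepp\"al\"ainen.
Variational formulas and cocycle solutions for directed polymer and percolation models.
\emph{Communications in Mathematical Physics}, 346:741--779, 2016. arXiv:1311.3016.

\bibitem{GV}
M.~Gonz\'alez Garc\'ia and G.~Vigeral.
Percolation Markov decision processes.
arXiv:2609.19905, 2026.

\bibitem{GJR}
S.~Groathouse, C.~Janjigian, and F.~Rassoul-Agha.
Existence of generalized Busemann functions and Gibbs measures for random walks in random potentials.
arXiv:2306.17714, 2023.

\bibitem{HW}
J.~M. Hammersley and D.~J.~A. Welsh.
First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory.
In \emph{Bernoulli, Bayes, Laplace Anniversary Volume}, pages 61--110. Springer, 1965.

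\bibitem{KW}
Y.~Katznelson and B.~Weiss.
A simple proof of some ergodic theorems.
\emph{Israel Journal of Mathematics}, 42:291--296, 1982.

\bibitem{Kingman}
J.~F.~C. Kingman.
The ergodic theory of subadditive stochastic processes.
\emph{Journal of the Royal Statistical Society, Series B}, 30:499--510, 1968.

\bibitem{RS}
F.~Rassoul-Agha and T.~Sepp\"al\"ainen.
Quenched point-to-point free energy for random walks in random potentials.
\emph{Probability Theory and Related Fields}, 158:711--750, 2014. arXiv:1202.2584.

\bibitem{Steele}
J.~M. Steele.
Kingman's subadditive ergodic theorem.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 25(1):93--98, 1989.

\end{thebibliography}

\end{document}
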